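# Fair at Every Horizon? xCI Parity at $m$ Horizons Caps Concordance at $1/2+\Theta(m^{-2})$ in Generic Cox Models with Smooth, Bounded Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

The group-conditional concordance index (xCI) of Wang et al. (2026) measures how accurately a survival risk score ranks members of one group ahead of members of another. Its consistent estimator requires a truncation horizon, so a finding of parity refers to that horizon alone. We determine how far such a finding can be strengthened. Consider a two-group Cox model whose linear predictor is bounded and has a density that is regular at its upper endpoint, and exclude at most one value of the group coefficient. At one horizon, a group-specific shift achieves between-group parity with above-chance concordance. We prove that any score with parity at $m$ horizons in a fixed follow-up window has both between-group xCIs within $O(m^{-2})$ of $1/2$. Parity throughout the window therefore forces chance-level ranking between groups. No calibration or monotonicity is assumed of the score. When the densities are positive and twice continuously differentiable on their supports, a randomized score attains this order for every choice of horizons. In that setting, the best minimum xCI under a uniform tolerance $\varepsilon$ is $1/2+\Theta\big((\log\log(1/\varepsilon)/\log(1/\varepsilon))^2\big)$. An example shows that boundedness cannot be dropped.

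## 1 Introduction

Clinical risk scores are often computed once and then used to order patients for referral or preventive care. The consequences of that ordering unfold over years. A health system may review it after one year of follow-up, again after five, and again after ten. It is natural to ask that an ordering judged fair at one review also be judged fair at the others.

Wang et al. (2026) introduced the xCI for reviews of this kind. Given that a member of group $a$ has an event before a member of group $b$, $\mathrm{xCI}_{a,b}$ is the probability that the score ranked the pair correctly. They propose the difference $\mathrm{xCI}_{a,b}-\mathrm{xCI}_{b,a}$ and the minimum xCI as diagnostics and as training objectives. They also study how a group coefficient in the score trades one direction against the other.

One of their motivations is that binary ranking metrics depend on a chosen time horizon. Their consistent estimator, however, targets an xCI truncated at a horizon $\tau$. This leaves open whether a sufficiently flexible training method could make parity hold regardless of $\tau$. Counting constraints suggests that it could, because $m$ horizons impose only $m$ equations on an arbitrary function of the covariates.

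In this paper, we show that it cannot in a broad class of Cox models, and we find the exact order of the loss. The class has a bounded linear predictor with a regular upper endpoint, and it omits at most one value of the group coefficient. When the linear predictor has the same law in both groups, the omitted value is zero. In each such model, parity at $m$ horizons in a fixed window forces both between-group xCIs to within $O(m^{-2})$ of chance. For smooth positive densities, we construct a score that attains this order and derive the sharp rate for approximate parity. We also show that order-preserving adjustments have a positive disparity floor in the same class of models.

## 2 Preliminaries

Each individual has baseline covariates, a group $G\in\{a,b\}$, and an event time $T$. A *score* $R$ is any measurable function of the covariates, the group, and the individual's own independent random seed. The same score is used at every horizon.

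For independent individuals $i,j$, groups $g,g'$, and $\tau\in(0,\infty]$, let

$$\mathrm{xCI}_{g,g',\tau}=\Pr(R_i>R_j\mid T_i<T_j,\ T_i<\tau,\ G_i=g,\ G_j=g').$$

Tied scores count one half. For scores without ties, this is the estimand of Wang et al. (2026), and $\tau=\infty$ gives their untruncated index. Write

$$\Delta(\tau)=\mathrm{xCI}_{a,b,\tau}-\mathrm{xCI}_{b,a,\tau},\qquad \min\mathrm{xCI}_\tau=\min_{g,g'}\mathrm{xCI}_{g,g',\tau}.$$

A score has *parity at $\tau$* if $\Delta(\tau)=0$. These are population quantities, so censoring and sampling error play no role below.

We fix a follow-up window $(0,\bar\tau]$ with $\bar\tau<\infty$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line. They depend on the population and on $\bar\tau$, but never on the score or on the number or placement of the horizons.

## 3 Related Work

### 3.1 Cross-Group Ranking Metrics

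Kallus and Zhou (2019) defined the xAUC, the binary-outcome counterpart of the xCI. Cui et al. (2023) and Liu et al. (2025) reduce its disparity by post-processing. Zhang and Weiss (2022) compare concordance across groups under censoring. The closest work is Wang et al. (2026), whose definitions we use. Their trade-off analysis concerns the untruncated index and a one-parameter family of scores. Ours covers all scores and several horizons at once.

### 3.2 Incompatibility Results

Kleinberg et al. (2017) proved that calibration conflicts with balance between groups. Vogel et al. (2021) impose fairness at finitely many points of an ROC curve and bound the violation between those points. Matsui Smola and Smola (2026) study growing lists of fairness criteria and obtain quantitative forms of the classical conflicts. These works treat binary outcomes. Our obstruction comes from a single criterion evaluated at several times, with no second notion such as calibration. We know of no earlier bound on the cost of concordance parity at several horizons.

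### 3.3 Concordance and Follow-Up Time

The dependence of concordance on the horizon is well known (Heagerty and Zheng, 2005; Uno et al., 2011; Gerds et al., 2013). We start from the expression of Cox concordance through pairs of relative hazards, as in Gönen and Heller (2005).

Our analytic tools are classical. Lemma B.3 is a quantitative Wiener–Hopf argument, with a weighted contour in the manner of Newman (1980). Lemma B.4 uses a Jackson-type kernel, and Lemma C.2 adapts Rodrigues' formula for the Legendre polynomials.

## 4 A Lower Bound on the Cost of Parity at Several Horizons

**Assumptions.**

1. **Proportional hazards.** Given the covariates, the hazard is $\lambda_0(t)H$, where $H=\exp(\beta_1 I\{G=a\}+Z)$ and $Z$ is the linear predictor from the other covariates. The cumulative baseline hazard is finite, strictly increasing, and unbounded.

2. **Bounded risk with a regular endpoint.** In each group, $Z$ has a compactly supported density. For some $r\ge1$, which may depend on the group, the $r$-th distributional derivative of this density on $\mathbb R$ is a finite measure with a nonzero atom at the top of the support.

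3. **Non-exceptional group effect.** Let $X$ and $Y$ be the values of $H$ for independent members of groups $a$ and $b$. Let $[x_0,x_1]$ and $[y_0,y_1]$ be the smallest intervals containing their supports. With $p_1=\mathbb E[X/(X+Y)]$ and $p_2=1-p_1$, we require $p_1/p_2\ne x_1/y_1$.

Assumption 2 holds with $r=1$ for any compactly supported density of bounded variation that has a positive limit at its upper endpoint. Uniform and truncated normal laws are examples. It also holds for a sum of $r$ independent variables of this kind, with or without further independent, finite-valued terms.

**Remark 4.1.** For given laws of $Z$, Assumption 3 excludes at most one value of $\beta_1$. To see this, put $\pi=X/(X+Y)$. The derivative of $\log(x_1/y_1)$ in $\beta_1$ is $1$, whereas

$$\frac{d}{d\beta_1}\log\frac{p_1}{p_2}=\frac{\mathbb E[\pi(1-\pi)]}{p_1p_2}=1-\frac{\mathrm{Var}(\pi)}{p_1p_2}<1.$$

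If $Z$ has the same law in both groups, the excluded value is $\beta_1=0$. That exclusion is necessary, since $R=Z$ then has parity at every horizon.

### 4.1 One Horizon

We first record an elementary baseline.

**Proposition 4.1.** *Under Assumptions 1–2, for each $\tau$ there is a $\theta$ such that $R=\log H+\theta I\{G=a\}$ has parity at $\tau$. Its between-group xCI at $\tau$ exceeds $1/2$ and is the largest among all scores with parity at $\tau$.*

*Proof.* See Appendix A. ∎

### 4.2 Many Horizons

The next statement is the main result.

**Proposition 4.2.** *Under Assumptions 1–3, suppose a score has parity at $m$ distinct horizons in $(0,\bar\tau]$. Then, for every $\tau\in(0,\infty]$,*

$$\Big|\mathrm{xCI}_{a,b,\tau}-\tfrac12\Big|\le\frac{C}{m^2},\qquad \Big|\mathrm{xCI}_{b,a,\tau}-\tfrac12\Big|\le\frac{C}{m^2}.$$

*Moreover, all these xCI values lie in one interval of length $Ce^{-\gamma m}$. If parity holds at infinitely many horizons in $(0,\bar\tau]$, both between-group xCIs equal $1/2$ at every horizon.*

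*Proof.* See Appendix B. ∎

**Proof intuition.** As functions of the horizon, the two xCIs are ratios of entire functions. If they agree at many horizons, they nearly agree on a large complex disc. One formula for their common value is well behaved in a right half-plane, and another in the complementary left half-plane. A contour integral joins the two and shows that the common value is nearly constant.

A constant value $(1+c)/2$ requires the same accuracy among pairs with any given total hazard $X+Y$. When this total is within $d$ of its maximum, both hazards are determined up to $d$. The covariates then say almost nothing more about who fails first, which forces $c=O(d)$. With $m$ horizons, one can isolate a neighborhood of the maximum of width $m^{-2}$.

## 5 A Score That Attains the Bound

**Assumption.**

4. **Smooth positive densities.** In each group, $Z$ is supported on a compact interval, on which its density is positive and twice continuously differentiable.

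This implies Assumption 2 with $r=1$.

**Proposition 5.1.** *Under Assumptions 1 and 4, for every set $\mathcal T\subset(0,\bar\tau]$ of $m\ge1$ horizons there is a randomized score with*

$$\mathrm{xCI}_{a,b,\tau}=\mathrm{xCI}_{b,a,\tau}=\frac12+\frac{\gamma}{m^2}\qquad\text{for all }\tau\in\mathcal T\cup\{\infty\}.$$

*Both of its within-group xCIs are at least $1/2+\gamma$ at every horizon.*

*Proof.* See Appendix C. ∎

Under Assumptions 1, 3 and 4, Propositions 4.2 and 5.1 together give

$$\sup\Big\{\min_{\tau\in\mathcal T}\ \min\mathrm{xCI}_\tau\ :\ R\text{ has parity on }\mathcal T\Big\}=\frac12+\Theta(m^{-2}),$$

uniformly over the placement of the horizons.

**Proof intuition.** Equal accuracy at every total hazard would require a comparison rule that is unbounded near the two extremes. We subtract a polynomial that is invisible at the chosen horizons and cancels both singularities. The resulting rule has size and variation $O(m^2)$. After division by a multiple of $m^2$, it can be produced by scores that individuals draw independently.

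## 6 Relaxing the Requirements

An audit will usually allow a small disparity. Let $V(\varepsilon)$ be the supremum of $\min\mathrm{xCI}_{\bar\tau}$ over scores with $|\Delta(\tau)|\le\varepsilon$ for all $\tau\in(0,\bar\tau]$.

**Proposition 6.1.** *Under Assumptions 1, 3 and 4, as $\varepsilon\to0$,*

$$V(\varepsilon)=\frac12+\Theta\!\left(\Big(\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\Big)^{2}\right).$$

*The upper bound needs only Assumptions 1–3.*

Call a score *order-preserving* if, within each group, it is a strictly increasing function of $H$. Group shifts are a special case.

**Proposition 6.2.** *Under Assumptions 1–3, there are $\varepsilon_0>0$ and $m_0<\infty$, depending only on the population and $\bar\tau$, such that every order-preserving score has $\sup_{0<\tau\le\bar\tau}|\Delta(\tau)|\ge\varepsilon_0$ and has parity at no more than $m_0$ horizons in $(0,\bar\tau]$.*

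Finally, the impossibility can fail when $Z$ is unbounded.

**Proposition 6.3.** *Under Assumption 1, let $e^Z$ be standard exponential in both groups, and let $\beta_1>0$. There are a randomized score and a constant $c>0$ such that $\mathrm{xCI}_{a,b,\tau}=\mathrm{xCI}_{b,a,\tau}=(1+c)/2$ for every $\tau\in(0,\infty]$.*

*Proofs.* See Appendix D. ∎

## 7 Discussion

A report of xCI parity should name its horizon. In the models of Section 4, no training objective can deliver exact parity throughout follow-up together with above-chance ranking between groups. Using a different score for each horizon avoids the bound, but this is not an option when patients must be placed in a single queue.

Tolerances behave very differently from exact constraints. Diluting an informative score with noise shrinks its disparity and its excess concordance by the same factor, leaving an excess of order $\varepsilon$. Proposition 6.1 shows that the best excess decays only polylogarithmically. By Proposition 6.2, reaching very small tolerances requires giving up the true risk order within at least one group.

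The results have limitations. The constants are not explicit, so the rates do not decide whether a particular cohort can meet a tolerance such as $0.01$. The constructed score is randomized and serves to prove sharpness. We do not propose it for clinical use. Our assumptions also leave out purely discrete linear predictors, untruncated Gaussian ones, and the log-normal model analyzed by Wang et al. (2026).

## 8 Conclusion

In two-group Cox models with bounded risk, smooth positive densities and a non-exceptional group effect, the best minimum xCI compatible with parity at $m$ horizons in a fixed window is $1/2+\Theta(m^{-2})$. A group shift gives parity at one horizon. Parity at all horizons leaves only chance-level ranking between groups.

## Appendix A: Notation and Proof of Proposition 4.1

Measure time by the cumulative baseline hazard. This preserves the order of events and keeps distinct horizons distinct. Given the covariates, $T$ is then exponential with rate $H$.

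Take independent individuals $i\in a$ and $j\in b$, with hazards $X$ and $Y$ of densities $f$ and $g$. Put $S=X+Y$, $s_0=x_0+y_0$ and $s_1=x_1+y_1$. Assumption 2 gives $0<s_0<s_1<\infty$. Define

$$\sigma(x,y)=\mathbb E[\operatorname{sign}(R_i-R_j)\mid X=x,Y=y],$$

$$\sigma_1=\sigma,\qquad \sigma_2=-\sigma,\qquad W_1=\frac{X}{p_1S},\qquad W_2=\frac{Y}{p_2S}.$$

Note that $\mathbb EW_k=1$. For $k=1,2$, define the entire functions

$$P_k(z)=\mathbb E[W_k(1-e^{-zS})],\qquad N_k(z)=\mathbb E[\sigma_kW_k(1-e^{-zS})],$$

and put $D_k=N_k/P_k$.

Given the covariates and scores, the event $\{T_i<T_j,\ T_i<\tau\}$ has probability $(X/S)(1-e^{-\tau S})$. The reverse event has the same formula with $Y$ in place of $X$. Hence

$$2\,\mathrm{xCI}_{a,b,\tau}-1=D_1(\tau),\qquad 2\,\mathrm{xCI}_{b,a,\tau}-1=D_2(\tau).\tag{1}$$

The densities of $S$ under the weights $W_1$ and $W_2$ are

$$\alpha_1(s)=\frac{((xf)*g)(s)}{p_1s},\qquad \alpha_2(s)=\frac{(f*(yg))(s)}{p_2s},$$

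so that $P_k(z)=1-\int e^{-zs}\alpha_k(s)\,ds$.

*Proof of Proposition 4.1.* The shifted score has $\sigma=\operatorname{sign}(e^\theta x-y)$. Its disparity at $\tau$ is continuous in $\theta$ and runs from $-1$ to $1$, so it vanishes at some $\theta$. Fix this $\theta$. Any score with $D_1(\tau)=D_2(\tau)=D$ satisfies

$$D\,\{e^\theta p_1P_1(\tau)+p_2P_2(\tau)\}=\mathbb E\Big[\sigma\,(e^\theta X-Y)\frac{1-e^{-\tau S}}{S}\Big].$$

The shifted score maximizes the right side over $|\sigma|\le1$ and makes it positive. ∎

## Appendix B: Proof of Proposition 4.2

Throughout this appendix, Assumptions 1–3 hold. Let $F=N_1P_2-N_2P_1$. Then $F$ is entire, and

$$|F(z)|\le8e^{2s_1|z|},\qquad F(\tau)=2P_1(\tau)P_2(\tau)\Delta(\tau)\quad(\tau>0).\tag{2}$$

### B.1 Behavior at the endpoint

Let $r_a,r_b$ be the two orders in Assumption 2, and put $\ell=r_a+r_b$.

**Lemma B.1.** *There is $\rho\ge1$ such that:*

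1. *$|P_1(z)-P_2(z)|\ge\gamma|z|^{-\ell}e^{-s_1\operatorname{Re}z}$ whenever $\operatorname{Re}z\le-\rho$.*
2. *In $\operatorname{Re}z\ge-\rho$, each $P_k$ tends to $1$ as $|z|\to\infty$. It has finitely many zeros there, and none on the boundary line.*

*Also, the density $h$ of $S$ satisfies $h(s)\le C(s_1-s)^{\ell-1}$ on $[s_0,s_1]$, and $h(s)\ge\gamma(s_1-s)^{\ell-1}$ in a left neighborhood of $s_1$.*

*Proof.* The change of variables from $Z$ to $H$ is smooth with nonzero derivative. Thus $f^{(r_a)}$ and $g^{(r_b)}$ are finite measures with nonzero atoms at $x_1$ and $y_1$. Let $A\neq0$ be the product of these atoms.

Only the corner $(x_1,y_1)$ has sum $s_1$, so $h^{(\ell)}=f^{(r_a)}*g^{(r_b)}$ has atom $A$ at $s_1$. Both bounds on $h$ follow from

$$h(s)=\frac{(-1)^\ell}{(\ell-1)!}\int_{(s,s_1]}(t-s)^{\ell-1}\,h^{(\ell)}(dt).$$

By Leibniz's rule, $\alpha_1^{(\ell)}$ and $\alpha_2^{(\ell)}$ are finite measures on $[s_0,s_1]$. Their atoms at $s_1$ are $Ax_1/(p_1s_1)$ and $Ay_1/(p_2s_1)$, because the lower-order terms are functions. Integration by parts gives

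$$z^\ell(1-P_k(z))=\int e^{-zs}\,\alpha_k^{(\ell)}(ds).\tag{3}$$

By dominated convergence, as $\operatorname{Re}z\to-\infty$ and uniformly in $\operatorname{Im}z$,

$$z^\ell e^{s_1z}\,(P_2(z)-P_1(z))\to\frac{A}{s_1}\Big(\frac{x_1}{p_1}-\frac{y_1}{p_2}\Big).$$

The limit is nonzero by Assumption 3. This proves the first claim for all large $\rho$.

Equation (3) also shows that $P_k\to1$ at infinity in every right half-plane. Each such half-plane therefore contains finitely many zeros, and we may choose $\rho$ so that the boundary line avoids them. ∎

### B.2 From horizons to a complex disc

We treat two hypotheses together:

- **(E)** $\Delta$ vanishes at $m$ distinct points of $(0,\bar\tau]$.
- **(A)** $|\Delta|\le m^{-3m}$ throughout $(0,\bar\tau]$.

**Lemma B.2.** *Put $\eta=e^{-2s_1-1}/4$ and let $m\ge C$. Under (E) or (A), $|F(z)|\le17e^{-m}$ for $|z|\le\eta m$. Under (E), also*

$$\sup_{0<\tau\le\bar\tau}|\Delta(\tau)|\le(C/m)^m.\tag{4}$$

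*Proof.* Let $\tau_1,\dots,\tau_m$ be the given zeros under (E), and let $\tau_j=j\bar\tau/m$ under (A). Let $I_m$ be the polynomial of degree less than $m$ that interpolates $F$ at these nodes. With $\omega(z)=\prod_j(z-\tau_j)$, Hermite's remainder formula reads

$$F(z)-I_m(z)=\frac1{2\pi i}\oint_{|w|=m}\frac{\omega(z)}{\omega(w)}\,\frac{F(w)}{w-z}\,dw.$$

Suppose $\bar\tau\le t\le m/2$ and $|z|\le t$. Then $|\omega(z)|\le(2t)^m$ and $|\omega(w)|\ge(m/2)^m$. By (2),

$$|F(z)-I_m(z)|\le16\,(4e^{2s_1}t/m)^m.\tag{5}$$

For $t=\eta m$, the right side is $16e^{-m}$. Under (E), $I_m=0$. Under (A), Lagrange's formula gives, for $|z|\le\eta m$ and large $m$,

$$|I_m(z)|\le2m^{-3m}\cdot m\,(2\eta m^2/\bar\tau)^{m-1}\le e^{-m}.$$

This proves the first claim.

For (4), use (5) with $t=\bar\tau$. Since $F$ has a zero of order at least two at the origin, the Schwarz lemma gives $|F(\tau)|\le(\tau/\bar\tau)^2(C/m)^m$. Concavity gives $P_k(\tau)\ge(\tau/\bar\tau)P_k(\bar\tau)$. Now apply (2). ∎

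### B.3 Parity forces both curves to be nearly constant

**Lemma B.3.** *There is a constant $B$ such that, for every score, every $M\ge4\rho$, and $k=1,2$,*

$$\sup_{\tau>0}|D_k(\tau)-D_k(\infty)|\le CM^{B+1}\Big(e^{-s_0M/4}+\max_{|z|\le2M}|F(z)|\Big).$$

*Proof.* Fix $k$ and put $c_k=D_k(\infty)=\mathbb E[\sigma_kW_k]$. On the real line, $P_k'>0$, so the only real zero of $P_k$ is a simple zero at $0$. Let $\Pi$ be the monic polynomial whose roots are the nonreal zeros of $P_k$ in $\operatorname{Re}z>-\rho$, with multiplicity. It does not depend on the score, and $|\Pi|\ge\gamma$ on the real line. Put $B=\deg\Pi+\ell$ and define

$$K_+=\Pi\cdot\Big(\frac{N_k}{P_k}-c_k\Big),\qquad K_-=\Pi\cdot\Big(\frac{N_1-N_2}{P_1-P_2}-c_k\Big).$$

*The right half-plane.* The function

$$U(z)=N_k(z)-c_kP_k(z)=-\mathbb E[(\sigma_k-c_k)W_ke^{-zS}]$$

vanishes at $0$. It satisfies $|U(z)/z|\le Ce^{-s_0\operatorname{Re}z}$ on $\operatorname{Re}z\ge-\rho$. This is immediate for $|z|\ge1$, and follows from the maximum principle for $|z|\le1$. By Lemma B.1, $z\Pi/P_k$ is analytic on this half-plane and is $O((1+|z|)^{\deg\Pi+1})$. Thus $K_+$ is analytic there, and

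$$|K_+(z)|\le C(1+|z|)^Be^{-s_0\operatorname{Re}z}\qquad(\operatorname{Re}z\ge-\rho).\tag{6}$$

*The left half-plane.* Here $|N_1-N_2|\le4e^{-s_1\operatorname{Re}z}$. By Lemma B.1, $K_-$ is analytic, and

$$|K_-(z)|\le C(1+|z|)^B\qquad(\operatorname{Re}z\le-\rho).\tag{7}$$

*The common boundary.* Direct calculation gives $K_+-K_-=-\Pi F/\{P_k(P_1-P_2)\}$. By Lemma B.1 again,

$$|K_+(z)-K_-(z)|\le C(1+|z|)^B|F(z)|\qquad(\operatorname{Re}z=-\rho).\tag{8}$$

*The contour.* Put $\zeta=z+\rho$ and

$$\Omega(z)=\exp\Big(\frac{s_0\zeta}{2}+\frac{s_0\zeta^2}{4M}\Big).$$

On the circle $\zeta=Me^{i\phi}$,

$$\log|\Omega|=s_0M\Big(\frac{\cos\phi+\cos^2\phi}{2}-\frac14\Big).$$

Hence $|\Omega|\le e^{-s_0M/4}$ on the left semicircle, and $|\Omega|e^{-s_0\operatorname{Re}\zeta}\le e^{-s_0M/4}$ on the right semicircle. On the vertical diameter, $|\Omega|\le1$.

Let $\Gamma_+$ and $\Gamma_-$ be the positively oriented boundaries of the right and left half-discs. A point $\tau\in(0,M/4]$ lies inside $\Gamma_+$, at distance at least $1$ from both contours, and $\Omega(\tau)\ge1$. Cauchy's formula gives

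$$K_+(\tau)\Omega(\tau)=\frac1{2\pi i}\oint_{\Gamma_+}\frac{K_+\Omega}{z-\tau}\,dz+\frac1{2\pi i}\oint_{\Gamma_-}\frac{K_-\Omega}{z-\tau}\,dz,$$

since the second integral is zero. By (6) and (7), the arcs contribute at most $CM^{B+1}e^{-s_0M/4}$. The diameter is traversed in opposite directions, so by (8) it contributes at most $CM^{B+1}\max_{|z|\le2M}|F|$.

Dividing by $|\Pi(\tau)|$ proves the bound for $\tau\le M/4$. For $\tau\ge M/4\ge1$, we have directly

$$|D_k(\tau)-c_k|=\frac{|U(\tau)|}{P_k(\tau)}\le\frac{2e^{-s_0M/4}}{P_k(1)}.\qquad∎$$

### B.4 A common constant must be close to chance

**Lemma B.4.** *Suppose $|D_k(\tau)-c|\le\delta$ for $k=1,2$ and all $\tau\in(0,\infty]$. Then $|c|\le Cn^{-2}+\delta e^{Cn}$ for every integer $n\ge1$.*

*Proof.* Since $0<P_k\le1$ on $(0,\infty]$, we have $|N_k-cP_k|\le\delta$ there. Subtracting the value at $\tau$ from the value at $\infty$ gives

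$$\big|\mathbb E[(\sigma_k-c)W_ke^{-\tau S}]\big|\le2\delta\qquad(\tau\ge0).$$

Put $V_\pm=(y_1X\pm x_1Y)/S$. Combining $k=1,2$ with weights $y_1p_1$ and $x_1p_2$ yields

$$\big|\mathbb E[(\sigma V_--cV_+)e^{-\tau S}]\big|\le C\delta.$$

We have $V_+\ge\min(x_1,y_1)$. We also have $|V_-|\le C(s_1-S)$, because $y_1X-x_1Y=x_1(y_1-Y)-y_1(x_1-X)$. Therefore every finite sum $Q(s)=\sum_{j\ge0}q_je^{-js}$ that is nonnegative on $[s_0,s_1]$ satisfies

$$|c|\,\mathbb EQ(S)\le C\,\mathbb E[(s_1-S)Q(S)]+C\delta\sum_j|q_j|.\tag{9}$$

Define $u\in[0,1]$, $\phi\in[0,\pi/2]$ and $Q$ by

$$u=\sin^2\phi=\frac{e^{-s}-e^{-s_1}}{e^{-s_0}-e^{-s_1}},\qquad Q(s)=\Big(\frac{\sin n\phi}{n\sin\phi}\Big)^{2(\ell+2)}.$$

The ratio $u/(s_1-s)$ is bounded above and below by positive constants. The function $Q$ is a polynomial of degree $(\ell+2)(n-1)$ in $u$, and hence in $e^{-s}$. It satisfies $0\le Q\le\min\{1,(n^2u)^{-\ell-2}\}$. When $u\le n^{-2}$, it satisfies $Q\ge(2/\pi)^{2(\ell+2)}$. The bounds on $h$ in Lemma B.1 give

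$$\mathbb EQ(S)\ge\gamma n^{-2\ell},\qquad \mathbb E[(s_1-S)Q(S)]\le Cn^{-2\ell-2}.$$

By Bernstein's growth inequality, a polynomial of degree $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^N$ on $\mathbb C$ (Borwein and Erdélyi, 1995). After an affine change of variable, this and Cauchy's coefficient estimate give $\sum_j|q_j|\le e^{Cn}$. Substituting into (9) finishes the proof. ∎

### B.5 Completion of the proof

Assume (E) or (A), with $m$ large. Lemmas B.2 and B.3, with $M=\eta m/2$, give

$$\sup_{\tau>0}|D_k(\tau)-D_k(\infty)|\le Ce^{-\gamma m}\qquad(k=1,2).$$

At some horizon, $|D_1-D_2|\le2m^{-3m}$. Thus both curves stay within $\delta=Ce^{-\gamma m}$ of $c=D_1(\infty)$.

Apply Lemma B.4 with $n=\lfloor\gamma'm\rfloor$, where $\gamma'>0$ is small enough that $\delta e^{Cn}$ decays exponentially in $m$. We obtain

$$\sup_{0<\tau\le\infty}|D_k(\tau)|\le Cm^{-2}\qquad(k=1,2)\quad\text{under (E) or (A)}.\tag{10}$$

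Small $m$ is covered by enlarging $C$. By (1), this proves the quantitative claims of Proposition 4.2. Letting $m\to\infty$ proves the last claim. ∎

## Appendix C: Proof of Proposition 5.1

For a function $\psi$ on an interval, let $\|\psi\|$ be the sum of its supremum norm and its total variation. This norm is submultiplicative.

### C.1 From a comparison rule to a score

**Lemma C.1.** *Let $Y$ have a density on $(y_0,y_1)$, where $0\le y_0<y_1\le\infty$. If $\sigma^*$ is measurable and $\|\sigma^*(x,\cdot)\|\le1$ for almost every $x$, then some score has $\sigma=\sigma^*$ almost everywhere.*

*Proof.* The Jordan decomposition, started from $y_1$, gives $\sigma^*(x,\cdot)=A_x-B_x$. Here $A_x$ and $B_x$ are nonnegative and nonincreasing, with $A_x+B_x\le1$.

Give a member of group $b$ the score $\pm Y$, with an independent fair sign. Give a member of group $a$ with hazard $x$ a random score satisfying

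$$\Pr(R>y)=A_x(y+),\qquad \Pr(R<-y)=B_x(y+)\qquad(y_0<y<y_1),$$

and put the remaining mass at $0$. Values $\pm\infty$ can be removed by applying $\arctan$ to all scores. For all but countably many $y$,

$$\sigma(x,y)=\tfrac12\{2A_x(y)-1\}+\tfrac12\{1-2B_x(y)\}=\sigma^*(x,y).\qquad∎$$

### C.2 A polynomial that the horizons cannot detect

**Lemma C.2.** *Let $\mathcal T=\{\tau_1,\dots,\tau_m\}\subset(0,\bar\tau]$ and fix two real numbers. There is a polynomial $u$ that vanishes at $s_0$ and $s_1$, has those two numbers as its slopes there, and satisfies*

$$\int_{s_0}^{s_1}u(s)e^{-\tau s}\,ds=0\quad(\tau\in\mathcal T\cup\{0\}),\qquad \max_{[s_0,s_1]}|u^{(j)}|\le Cm^{2j-2}\quad(j=1,2,3).$$

*Here $C$ may also depend on the two slopes.*

*Proof.* Map $[s_0,s_1]$ affinely onto $[-1,1]$, with new variable $v$. The exponents become $t_j=\tau_j(s_1-s_0)/2$, and they are at most $\bar t=\bar\tau(s_1-s_0)/2$. For $n\in\{m+2,m+3\}$, put $t_j=0$ for $m<j\le n$ and define

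$$w_n(v)=\frac1{2^nn!}\prod_{j=1}^{n-1}(\partial-t_j)\,(v^2-1)^n.$$

Derivatives of $(v^2-1)^n$ of order below $n$ vanish at $\pm1$. Hence $w_n(\pm1)=0$, $w_n'(1)=1$ and $w_n'(-1)=(-1)^n$.

For each $j\le n-1$, we can write $w_n=(\partial-t_j)\chi$ with $\chi(\pm1)=0$. Therefore

$$\int_{-1}^1w_ne^{-t_jv}\,dv=\big[\chi e^{-t_jv}\big]_{-1}^{1}=0.$$

This includes the exponent $t_{m+1}=0$.

To bound $w_n'$, take $|v|<1$ and put $\varrho=\sqrt{1-v^2}$. On the circle $z=v+\varrho e^{i\phi}$,

$$|z^2-1|=2\varrho\,|v+i\varrho\sin\phi|\le2\varrho.$$

Cauchy's estimate gives $|\partial^{n-j}(v^2-1)^n|\le2^n(n-j)!$ for $0\le j\le n$. Since $t_n=0$, expanding the product of all $n$ factors yields

$$|w_n'(v)|\le\sum_{j=0}^n\binom nj\bar t^{\,j}\,\frac{(n-j)!}{n!}\le e^{\bar t}.$$

Markov's inequality states that $\max|q'|\le N^2\max|q|$ on $[-1,1]$ for a polynomial $q$ of degree at most $N$ (Borwein and Erdélyi, 1995). It gives $|w_n''|\le Cm^2$ and $|w_n'''|\le Cm^4$.

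The two values of $n$ have opposite parity. A linear combination of $w_{m+2}$ and $w_{m+3}$ with bounded coefficients therefore has the required slopes. ∎

### C.3 The between-group rule

Under Assumption 4, $\alpha_k$ is Lipschitz and vanishes at $s_0$ and $s_1$. Put $d_0=\min(x_1-x_0,\ y_1-y_0)$. For $0\le d\le d_0$,

$$\alpha_k(s_1-d)=d\int_0^1(W_kfg)\big(x_1-td,\ y_1-(1-t)d\big)\,dt=a_kd+d^2b_k(d).$$

Here $a_k$ is a constant, and $b_k$ is continuously differentiable because the integrand is twice continuously differentiable. The same form holds at $s_0$.

Use Lemma C.2 to choose $u_k$ with the same endpoint slopes as $\alpha_k$, and put $\nu_k=\alpha_k-u_k$. Then

$$\int_{s_0}^{s_1}\nu_k(s)(1-e^{-\tau s})\,ds=P_k(\tau)\qquad(\tau\in\mathcal T\cup\{\infty\}).\tag{11}$$

Let $\mathcal I_s=[x_0,x_1]\cap[s-y_1,s-y_0]$. Write $\bar x(s)$ for its midpoint and $L(s)=\min(s-s_0,\ s_1-s,\ d_0)$ for its length. We claim that

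$$\|\nu_k/L^2\|\le Cm^2.\tag{12}$$

For $0<d\le d_0$, Taylor's formula and the matching slopes give

$$\psi(d):=\frac{\nu_k(s_1-d)}{d^2}=b_k(d)-\int_0^1(1-t)\,u_k''(s_1-td)\,dt.$$

So $|\psi|\le Cm^2$ and $|\psi'|\le Cm^4$. Also $|\nu_k'|\le C$ and $|\nu_k(s_1-d)|\le Cd$, which give $|\psi'|\le Cd^{-2}$. The variation of $\psi$ is thus at most

$$C\int_0^\infty\min(m^4,t^{-2})\,dt\le Cm^2.$$

The same argument applies at $s_0$. Between the two end zones, $L=d_0$ and $\nu_k$ is uniformly Lipschitz. This proves (12).

Now put $M_0=p_1\nu_1-p_2\nu_2$ and $M_1=p_1s\nu_1$. With all functions of $s$ evaluated at $s=x+y$, define

$$\sigma^\circ(x,y)=\frac1{f(x)g(y)}\left\{\frac{M_0}{L}+12\,\frac{M_1-\bar xM_0}{L^2}\cdot\frac{x-\bar x}{L}\right\}.$$

Integration along the segment $x+y=s$ gives

$$\int_{\mathcal I_s}\sigma^\circ fg\,dx=M_0,\qquad \int_{\mathcal I_s}x\,\sigma^\circ fg\,dx=M_1.$$

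Equivalently,

$$\int_{\mathcal I_s}\sigma^\circ W_1fg\,dx=\nu_1(s),\qquad -\int_{\mathcal I_s}\sigma^\circ W_2fg\,dx=\nu_2(s).$$

By (11), any score with $\sigma=c\,\sigma^\circ$ therefore has $D_1=D_2=c$ on $\mathcal T\cup\{\infty\}$.

Fix $x\in(x_0,x_1)$. As a function of $y$, the factor $(x-\bar x)/L$ is continuous and bounded by $1/2$ in absolute value. It is a ratio of affine functions on each of at most three intervals, so its variation is at most $3$. The factors $s$, $\bar x$, $L$ and $1/(fg)$ have uniformly bounded norm. By (12), $\|\sigma^\circ(x,\cdot)\|\le C_0m^2$ for a constant $C_0$. Lemma C.1 supplies a score $R^{(1)}$ with $\sigma=\sigma^\circ/(C_0m^2)$.

### C.4 Within-group accuracy

Let $R^{(2)}=\arctan H$ in group $b$. In group $a$, let $R^{(2)}=\arctan H\pm10$ with an independent fair sign. This score has $\sigma=0$ between groups. Within either group, its value of $2\,\mathrm{xCI}-1$ is at least half that of the score $H$.

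Let $H,H'$ be independent hazards from one group, with range $[h_0,h_1]$. For the score $H$, the within-group value of $2\,\mathrm{xCI}-1$ at horizon $\tau$ is

$$\frac{\mathbb E\big[\frac{|H-H'|}{H+H'}(1-e^{-\tau(H+H')})\big]}{\mathbb E[1-e^{-\tau(H+H')}]}\ \ge\ \frac{h_0}{h_1}\,\mathbb E\frac{|H-H'|}{H+H'}.$$

Let $D_0>0$ be the smaller of these lower bounds over the two groups.

Independently of covariates and group, assign each individual to an upper tier with probability $w$ and to a lower tier otherwise. Order the upper tier by $R^{(1)}$ and the lower tier by $R^{(2)}$. Comparisons across tiers contribute mean sign zero. The combined score therefore has

$$\sigma=\frac{w^2\sigma^\circ}{C_0m^2}$$

between groups. Within each group, it has $2\,\mathrm{xCI}-1\ge(1-w)^2D_0/2-w^2$.

Choose a constant $w>0$ for which this last bound is at least $D_0/4$. Enlarge $C_0$, if needed, so that $w^2/C_0\le D_0/4$. The proposition holds with $\gamma=w^2/(2C_0)$. ∎

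## Appendix D: Proofs for Section 6

*Proof of Proposition 6.1.* Put $t=\log(1/\varepsilon)$, and let $\varepsilon$ be small.

For the upper bound, take $m=\lfloor t/(3\log t)\rfloor$. Then $\varepsilon\le m^{-3m}$, so (A) holds and (10) applies.

For the lower bound, take $m=\lceil2t/\log t\rceil$ and apply Proposition 5.1 to the horizons $j\bar\tau/m$, $1\le j\le m$. By (4), the resulting score has $|\Delta|\le(C/m)^m\le\varepsilon$ throughout the window. Its minimum xCI at $\bar\tau$ is at least $1/2+\gamma/m^2$. ∎

*Proof of Proposition 6.2.* An order-preserving score has $\sigma(x,y)=\operatorname{sign}(\xi(x)-y)$ almost everywhere, for some nondecreasing $\xi$ with values in $[y_0,y_1]$.

Suppose a sequence of such scores has $\sup_{\tau\le\bar\tau}|\Delta(\tau)|\to0$. By (10), $D_1(\infty)\to0$ and $D_2(\infty)\to0$. With $\pi=X/S$, this means that $\mathbb E[\sigma\pi]\to0$ and $\mathbb E[\sigma(1-\pi)]\to0$. Helly's selection theorem and dominated convergence give a limiting rule of the same form with $\mathbb E\sigma=0$ and $\mathrm{Cov}(\sigma,\pi)=0$. Now

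$$\mathrm{Cov}(\sigma,\pi)=\mathbb E\,\mathrm{Cov}(\sigma,\pi\mid X)+\mathrm{Cov}\big(\mathbb E[\sigma\mid X],\ \mathbb E[\pi\mid X]\big).$$

Both $\sigma$ and $\pi$ are nondecreasing in $x$ and nonincreasing in $y$, and $\pi$ is strictly monotone in each. By Chebyshev's association inequality, both terms are nonnegative. The first vanishes only if $\sigma$ is almost surely a function of $X$. The second then vanishes only if $\sigma$ is constant. A constant with values in $\{-1,1\}$ cannot have mean zero.

This contradiction gives $\varepsilon_0$. The existence of $m_0$ follows from (4). ∎

*Proof of Proposition 6.3.* Identity (1) does not require boundedness. Put $\kappa=1-e^{-\beta_1}>0$. Given $S=s$, the hazard $Y$ has density proportional to $e^{-\kappa y}$ on $(0,s)$. Let $J=I\{Y\le\min(X,1)\}$, which equals $I\{Y\le\min(S/2,1)\}$, and define

$$q_1(s)=\frac{\mathbb E[XJ\mid S=s]}{\mathbb E[X\mid S=s]},\qquad q_2(s)=\frac{\mathbb E[YJ\mid S=s]}{\mathbb E[Y\mid S=s]}.$$

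Both functions are continuous. We have $q_1>q_2$, because $(s-y)/y$ is strictly decreasing in $y$. The difference $q_1-q_2$ tends to $1/2$ as $s\to0$ and to $\kappa e^{-\kappa}$ as $s\to\infty$. It is therefore bounded away from zero.

Both functions also have bounded variation. On $[0,2]$, the substitution $y=st$ shows that they are smooth. On $[2,\infty)$,

$$q_1(s)=\frac{\int_0^1(1-y/s)e^{-\kappa y}\,dy}{\int_0^s(1-y/s)e^{-\kappa y}\,dy},\qquad q_2(s)=\frac{\int_0^1ye^{-\kappa y}\,dy}{\int_0^sye^{-\kappa y}\,dy}.$$

These are ratios of bounded monotone functions whose denominators are bounded away from zero.

It follows that

$$\sigma^\circ=\frac{2J-q_1(S)-q_2(S)}{q_1(S)-q_2(S)}$$

has $\sup_x\|\sigma^\circ(x,\cdot)\|<\infty$. By construction,

$$\mathbb E[\sigma^\circ X\mid S]=\mathbb E[X\mid S],\qquad \mathbb E[\sigma^\circ Y\mid S]=-\mathbb E[Y\mid S].$$

For small $c>0$, Lemma C.1 gives a score with $\sigma=c\,\sigma^\circ$. This score has $N_k=cP_k$ at every horizon, for $k=1,2$. Equation (1) completes the proof. ∎
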